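# A Stabilizer Proof that Identifiable Equivariant Networks are Layerwise Equivariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahverdi, Marchetti, Bökman and Kohn showed that if a deep network is equivariant at a weakly identifiable parameter, then its layers are equivariant for suitable actions on the latent spaces. We give a simpler proof, in the same generality. Consider the group of all symmetries that commute with the layers. The layers are equivariant under this group by definition, and identifiability says that it projects bijectively onto the given symmetry group. The proof uses no induction on the depth and no computation to verify a homomorphism law.

## 1. Introduction

A composition of equivariant layers is equivariant, and most equivariant networks are built in this way. The converse can fail, for example when the output ignores a neuron (Bökman & Kahl, 2023). Shahverdi et al. (2026, Theorem 4.1) proved that it holds for any architecture in their formalism, provided that the parameter is *weakly identifiable*. Roughly, this means that once superfluous neurons are removed, the end-to-end function determines the layers up to a unique change of latent coordinates.

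Their proof constructs the latent actions one element at a time. It assigns latent symmetries $\rho_i(g)$ to each element $g$ of the symmetry group $G$. It then shows that $\rho_i(gh)=\rho_i(g)\rho_i(h)$, by induction on $i$ and a four-step computation, with the first and last layers as edge cases. A five-step computation finally restores the removed neurons.

We start instead from a group that already acts layerwise: the *stabilizer* $H$ of the list of layers. It remains to see that the projection $H\to G$ is bijective, and the equation describing its fibers is the one in the definition of identifiability. The induction and both computations disappear.

This note contributes:

- a short proof of the full theorem from the definitions, with no auxiliary lemmas;
- the two refinements of Shahverdi et al., on latent symmetry groups and on generalized adjunction, from the same argument;
- an example showing why the uniqueness part of identifiability is needed for the first refinement.

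## 2. Related Work

We review the closest results and the origin of the ideas used.

**Layerwise equivariance.** The formalism and the theorem are due to Shahverdi et al. (2026), and we know of no other proof at this level of generality. We keep two ideas from their proof: identifiability is applied to a parameter that has absorbed $g$ into its outer layers, and a submodel's symmetries are made to act on the ambient model. Earlier reductions to identifiability were given by Agrawal & Ostrowski (2022) for shallow ReLU networks, and by Marchetti et al. (2024), where the adjunction property also appears. Later work applies the theorem to polynomial networks (Kohn et al., 2026) or characterizes equivariance in attention models (Ông & Bökman, 2026; Chen & Wang, 2026).

**Stabilizers.** The group theory behind our proof is classical. It is the Frattini argument in the regular case: if a normal subgroup acts simply transitively, then a point stabilizer maps isomorphically onto the quotient (see Kurzweil & Stellmacher, 2004). We do not need to invoke this result. In deep learning, groups of transformations commuting with a map have been studied for activation functions (Godfrey et al., 2022), and for all functions of an architecture at once (Hume et al., 2026). We take this group for the whole list of layers at a single parameter.

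## 3. Formalism

This section recalls the setting of Shahverdi et al. (2026). Composition of maps is written as juxtaposition. Inside a composition, a group element stands for the bijection by which it acts.

### 3.1. Models and Submodels

**Definition 3.1.** A *model* of depth $L\geq 1$ consists of sets $V_0,\dots,V_L$, parameter sets $\Theta_1,\dots,\Theta_L$, and maps $f_i\colon V_{i-1}\times\Theta_i\to V_i$.

For a parameter $\theta\in\Theta=\Theta_1\times\dots\times\Theta_L$, we denote the layers and the end-to-end function by
$$F_i=f_i(\bullet;\theta_i),\qquad F=F_L\cdots F_1 .$$
The spaces $V_i$ with $0<i<L$ are called *hidden*.

**Definition 3.2.** A *submodel* is a second model $\widetilde V_i,\widetilde\Theta_i,\widetilde f_i$ of depth $L$, with the same input and output spaces, together with maps
$$\alpha_i\colon\widetilde V_i\to V_i,\qquad \alpha_i^*\colon V_i\to\widetilde V_i,\qquad \beta_i\colon\widetilde\Theta_i\to\Theta_i .$$
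The maps $\alpha_i,\alpha_i^*$ are identities for $i=0,L$. For every $\widetilde\theta\in\widetilde\Theta$, with layers $\widetilde F_i$ and image $\theta=(\beta_i(\widetilde\theta_i))_i$, one requires
$$\alpha_i^*\alpha_i=\mathrm{Id},\qquad F_i=\alpha_i\widetilde F_i\,\alpha_{i-1}^*. \tag{1}$$

Composing the layers in (1) gives $F=\widetilde F$.

### 3.2. Symmetries and Identifiability

In every model, each $V_i$ carries an action of a group $K_i$, with $K_0$ and $K_L$ trivial. A submodel comes with injective homomorphisms $\gamma_i\colon\widetilde K_i\to K_i$ satisfying
$$\alpha_i\,k=\gamma_i(k)\,\alpha_i,\qquad k\,\alpha_i^*=\alpha_i^*\,\gamma_i(k)\qquad (k\in\widetilde K_i). \tag{2}$$

**Definition 3.3.** A parameter $\theta$ is *identifiable* if, for each parameter $\theta'$ with the same end-to-end function, exactly one $k\in K_0\times\dots\times K_L$ satisfies
$$k_iF_i\,k_{i-1}^{-1}=f_i(\bullet;\theta_i')\qquad(i=1,\dots,L). \tag{3}$$
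It is *weakly identifiable* if $\theta=(\beta_i(\widetilde\theta_i))_i$ for an identifiable parameter $\widetilde\theta$ of some submodel.

### 3.3. Equivariant Models

Let a group $G$ act on $V_0$ and $V_L$.

**Definition 3.4.** The model is *$G$-equivariant at $\theta$* if $gF=Fg$ for all $g\in G$.

The standing assumption, for the model and its submodels, is the *adjunction property*. It asks that $G$ also act on $\Theta_1$ and $\Theta_L$, with
$$f_1(\bullet;\theta_1)\,g=f_1(\bullet;g^{-1}\cdot\theta_1),\qquad g\,f_L(\bullet;\theta_L)=f_L(\bullet;g\cdot\theta_L) \tag{4}$$
for all $g$, $\theta_1$ and $\theta_L$.

## 4. Main Result

The following is Theorem 4.1 of Shahverdi et al. (2026), together with the refinement in their Remark 4.2.

**Theorem 4.1.** *In the setting of Section 3, let $\theta$ be a weakly identifiable parameter at which the model is $G$-equivariant. Then the hidden spaces admit $G$-actions that, together with the given actions on $V_0$ and $V_L$, make every layer $F_i$ equivariant. The action on each hidden $V_i$ is induced by a homomorphism $G\to K_i$.*

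The proof is in Appendix A.

**Remark 4.2.** Shahverdi et al. (2026, Remark 4.3) also consider a generalized adjunction property. There, $G$ acts from the outset on all latent and parameter spaces, commutes with the latent symmetry groups, and satisfies
$$g^{-1}f_i(\bullet;\theta_i)\,g=f_i(\bullet;g^{-1}\cdot\theta_i)\qquad(i=1,\dots,L). \tag{5}$$
We understand submodels to carry the same structure, with $\alpha_i,\alpha_i^*$ being $G$-equivariant. Appendix B shows that this compatibility cannot be omitted.

Our proof covers this case: keep the given hidden actions in place of the trivial ones, and use (5) in place of (4). The resulting action on $V_i$ is the given one multiplied by a homomorphism $G\to K_i$.

**Remark 4.3.** Definition 3.3 gives uniqueness of the whole sequence $k$. The original induction appeals to uniqueness at layer $i$, before the equations for the later layers have been checked, and this can be too early (Appendix B). The point is easily repaired by treating all layers together. It does not arise in our proof.

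## 5. Examples

We make the stabilizer $H$ explicit in two cases, taking the model as its own submodel.

### 5.1. Multi-Layer Perceptrons

Let $F_i(x)=\tanh(W_ix+b_i)$, with no activation in the last layer. Let the hidden $K_i$ be the groups of signed permutations, and let $G$ act linearly on $V_0$ and $V_L$. Given $g\in G$ and hidden symmetries $k_i$, put $h_i=k_i$ for $0<i<L$, and let $h_0,h_L$ be the matrices of $g$.

Since $\tanh$ is injective and odd, $(g,k)$ commutes with all layers exactly when
$$h_iW_i=W_ih_{i-1},\qquad h_ib_i=b_i\qquad(i=1,\dots,L).$$
So $H$ is defined by the usual weight-sharing equations. At an identifiable, equivariant parameter, these have exactly one solution $k$ for each $g$.

### 5.2. A Linear Network without Uniqueness

Existence in Definition 3.3 makes $H\to G$ surjective, and uniqueness makes it injective. With existence alone, the layers are still equivariant under the extension $H$ of $G$. However, suitable homomorphisms $G\to K_i$ may not exist.

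Consider linear networks $\mathbb R^2\to\mathbb R^3\to\mathbb R^2$ whose parameters are matrices of rank two, with $K_1=\mathrm{GL}(3)$. Take
$$F_1(x,y)=(x,y,0),\qquad F_2(x,y,z)=(y,z).$$
Let $(a,b)\in G=(\mathbb R^2,+)$ act on inputs by $(x,y)\mapsto(x+ay,y)$, and on outputs by $(y,z)\mapsto(y+bz,z)$. Adjunction holds by matrix multiplication, and $F(x,y)=(y,0)$ is equivariant.

The existence part of identifiability holds. Indeed, suppose that a parameter $(W_1,W_2)$ has $W_2W_1=F$, and choose $v$ with $W_2v=(0,1)$. Then $v\notin\operatorname{im}W_1$, because $(0,1)\notin\operatorname{im}F$. So $k_1=[\,W_1\mid v\,]$ is invertible, and it satisfies $k_1F_1=W_1$ and $F_2k_1^{-1}=W_2$.

For $g=(a,b)$, the equations $k_1F_1=F_1g$ and $gF_2=F_2k_1$ have the solutions
$$k_1=\begin{pmatrix}1&a&c\\0&1&b\\0&0&1\end{pmatrix},\qquad c\in\mathbb R .$$
Thus $H$ is the Heisenberg group. No solution for $(1,0)$ commutes with a solution for $(0,1)$. Since $G$ is abelian, no linear action of $G$ on $\mathbb R^3$ makes both layers equivariant.

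## 6. Conclusions, Limitations, and Future Work

The layerwise equivariance theorem follows from one observation: at an identifiable, equivariant parameter, the stabilizer of the layers is a copy of $G$.

We have simplified the proof and kept the hypotheses. Establishing weak identifiability for a particular architecture remains a separate problem. When only uniqueness fails, it would be useful to know for which architectures the extension $H\to G$ splits.

## A. Proof of the Main Result

*Proof of Theorem 4.1.* Assume $L\geq2$, as otherwise there is nothing to prove. Let $\theta$ come from the identifiable parameter $\widetilde\theta$ of a submodel, and start with $G$ acting trivially on all hidden spaces.

Put $\widetilde K=\widetilde K_0\times\dots\times\widetilde K_L$. Let $(g,k)\in G\times\widetilde K$ act on $\widetilde V_i$ as $gk_i$, and on $V_i$ as $g\gamma_i(k_i)$. Consider the stabilizer subgroup
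$$H=\{\,h\in G\times\widetilde K \;:\; h\widetilde F_i\,h^{-1}=\widetilde F_i\ \text{ for all } i\,\}.$$
The maps $\widetilde F_i$ are $H$-equivariant by definition, and so are $\alpha_i,\alpha_i^*$ by (2). Hence each $F_i=\alpha_i\widetilde F_i\,\alpha_{i-1}^*$ is $H$-equivariant.

Now fix $g\in G$. Then $(g,k)\in H$ if and only if
$$k_i\widetilde F_i\,k_{i-1}^{-1}=g^{-1}\widetilde F_i\,g\qquad(i=1,\dots,L).$$
The right-hand sides are $\widetilde F_1g,\ \widetilde F_2,\dots,\widetilde F_{L-1},\ g^{-1}\widetilde F_L$. By (4), they are the layers of a parameter of the submodel. Their composition is $g^{-1}\widetilde Fg=\widetilde F$, since $\widetilde F=F$ is equivariant. By identifiability of $\widetilde\theta$, there is exactly one solution $k$.

The projection $H\to G$ is therefore an isomorphism. Through its inverse, $G$ acts on $V_0$ and $V_L$ as given, acts on each hidden $V_i$ through $K_i$, and makes every $F_i$ equivariant. $\qquad\blacksquare$

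## B. Two Small Examples

These examples support Remarks 4.2 and 4.3. The proof does not use them.

**Compatibility with submodels.** Let $G=\{\pm1\}$ act by multiplication on $V_0=\widetilde V_1=V_2=\{\pm1\}$ and on $V_1=\{-1,0,1\}$. Take all latent symmetry groups to be trivial. Let $\Theta_i$ be the set of all maps $V_{i-1}\to V_i$, with $G$ acting by conjugation. Let the submodel have a single parameter, with identity layers. Both models satisfy (5).

Let $\alpha_1$ be the inclusion, and let $\alpha_1^*$ be the retraction sending $0$ to $1$, which is not equivariant. Send the submodel's parameter to $\theta=(\alpha_1,\alpha_1^*)$. Then $\theta$ is weakly identifiable, and $F=\mathrm{Id}$ is equivariant. But the two fibers of $F_2=\alpha_1^*$ have different sizes, so no bijection of $V_1$ exchanges them. Hence no action on $V_1$ makes $F_2$ equivariant.

**Uniqueness does not hold layer by layer.** Take $V_0=\mathbb R$, $V_1=V_2=\mathbb R^2$ and $K_1=\mathrm{GL}(2)$. Let the model have a single parameter, with $F_1(x)=(x,0)$ and $F_2=\mathrm{Id}$. This parameter is identifiable, because the equation for $i=2$ in (3) forces $k_1=\mathrm{Id}$. Nevertheless, $\operatorname{diag}(1,-1)\,F_1=F_1$. So even at an identifiable parameter, $kF_i=k'F_i$ does not imply $k=k'$.
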